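\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,array}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\density}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\expct}{\mathbb{E}}
\newcommand{\rF}{\mathrm{F}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{\textbf{Communication Complexity of Remote State Preparation\\
with a Query-Bounded Sender}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Teleportation sends an unknown $n$-qubit state with $2n$ classical bits. A
sender who knows the state needs only about $n$ bits. For an ensemble of mixed
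states the cost drops to the smooth max-information, which may be a constant.
These savings assume unlimited computation. We study how much of them remains
when the sender has to query the description of the state.

We give ensembles of pure and of mixed states in which each state is described
by a classical string, and is prepared with two quantum queries to it. At
constant error, a sender who makes $T=o(\sqrt{2^n/n}\,)$ queries must send
$2n-2\log T-\log n-O(1)$ bits. This holds with arbitrary input-independent
entanglement, any number of rounds, and free communication from the receiver. An
amplified form of teleportation, which treats the preparation circuit as a black
box, matches the bound to within $\log n+O(1)$ bits. With $4\cdot2^{n/2}$ queries
the cost of these ensembles falls to the information-theoretic optimum, up to a
constant. For some of them this optimum is $O(1)$.

It follows that, relative to a random oracle, uniform polynomial-time protocols
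save only $O(\log n)$ bits over teleportation on an ensemble for which
$O(\log n)$ bits suffice in exponential time. This is so even when the sender
holds a circuit that prepares the state, along with polynomial-size quantum
advice about it.
\end{abstract}

\section{Introduction}

Alice wishes to place an $n$-qubit state in Bob's laboratory. The two share
entanglement, and she may send him classical bits. If she holds only one copy of
an unknown state, $2n$ bits are necessary, and teleportation~\cite{BBC} attains
this number. In \emph{remote state preparation} (RSP) she is given a classical
description of the state instead. Lo~\cite{Lo}, who introduced the task,
conjectured that for arbitrary states the description does not reduce the
communication.

Leung and Shor~\cite{LS} proved the conjecture for exact one-way protocols in
which Bob learns nothing beyond his copy of the state. Without these restrictions
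the description does help. Bennett \emph{et al.}~\cite{BDS,BHL} showed that
$n+o(n)$ bits suffice for every pure state if a small error is allowed. Harrow,
Hayden, and Leung~\cite{HHL} obtained the corresponding saving for quantum
messages, namely $n/2+o(n)$ qubits. Lalonde~\cite{Lal} recently gave an exact
$n$-bit protocol for states with real amplitudes.

For mixed states the saving can be much larger. Jain, Radhakrishnan, and
Sen~\cite{JRS} designed a protocol for arbitrary ensembles based on rejection
sampling. Bab Hadiashar, Nayak, and Renner~\cite{BNR} showed that it is
essentially optimal even among two-way protocols, and that the average-case cost
is governed by the smooth max-information of the ensemble. Kundu and
Lalonde~\cite{KL} gave protocols for flat states that are nearly optimal in both
communication and entanglement. Table~\ref{table1} collects these results.

\begin{table}[ht]
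\centering\small
\begin{tabular}{|p{3.3cm}|p{4.1cm}|p{3.6cm}|}
\hline
Sender's resources & Conditions & Classical communication\\
\hline\hline
One copy~\cite{BBC} & any state, exact & $2n$\\
\hline
Unlimited~\cite{LS} & pure states; exact, one-way, oblivious to Bob & $\ge 2n$\\
\hline
Unlimited~\cite{BHL} & pure states, small error & $n+o(n)$\\
\hline
Unlimited~\cite{JRS,BNR} & any finite ensemble, constant average error &
smooth max-information, up to the smoothing parameter and $O(1)$\\
\hline
Unlimited~\cite{KL} & flat states of rank $k$, constant error & $n-\log k\pm O(1)$\\
\hline
$T=o(\sqrt{2^n/n}\,)$ queries (this work) & the ensembles of
Theorem~\ref{thm-main}, constant average error & $2n-2\log T\pm O(\log n)$\\
\hline
\end{tabular}
\caption{The communication needed to prepare an $n$-qubit state remotely.}
\label{table1}
\end{table}

The characterization in Ref.~\cite{BNR} grants the parties unlimited
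computational power. Its authors also point out that in a realistic model
Alice's description is a finite string. The most natural such string is a circuit
that prepares the state. Teleportation then runs in polynomial time, but no
polynomial-time implementation is known for the general protocols that improve on
it. Kundu and Lalonde~\cite[Section~1.3.2]{KL} ask whether their protocols can be
made efficient. We ask this of all protocols at once: how many bits can an
efficient sender save by knowing the state?

\subsection{Our results}

We answer the question in the query model and relative to a random oracle. In
both settings, a polynomially bounded sender can in general save only
$O(\log n)$ bits, so the conclusion of Lo's conjecture holds for her up to a
logarithmic term.

Let $d\coloneqq2^n$, and let $k\le d$ be a power of two. A description consists
of two sign functions $f:[k]\times\{0,1\}^n\to\{\pm1\}$ and
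$g:\{0,1\}^n\to\{\pm1\}$. Write $H$ for the Hadamard transform on $n$ qubits, and
$D_g$ for the diagonal matrix with entries $g(y)$. The state described is
\begin{equation}\label{eq-ensemble}
Q(f,g)\quad\coloneqq\quad\frac1k\sum_{j=1}^k\density{\psi_j}\enspace,
\qquad\text{where}\qquad
\ket{\psi_j}\;\coloneqq\;D_g\,H\,D_{f(j,\cdot)}\,H\ket{0^n}\enspace.
\end{equation}
It is pure when $k=1$. A purification is prepared with one query to $f$, one
query to $g$, and $O(n)$ Hadamard gates.

We let Alice read $g$ for free, and charge her for quantum queries to $f$. The
\emph{cost} of a protocol is the number of bits plus twice the number of qubits
she sends. The number of rounds, Bob's messages, and input-independent
entanglement are all free. Following Ref.~\cite{BNR}, a protocol has average
error at most $\epsilon$ if the mean fidelity of its output with $Q(f,g)$ is at
least $\sqrt{1-\epsilon^2}$. Here $f$ and $g$ are uniformly random. Let
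$\sQ_T(k,\epsilon)$ be the least cost of such a protocol with $T$ queries.

\begin{theorem}\label{thm-main}
Let $\epsilon\in(0,1)$, and let $k$ be a power of two with
$k\le(1-\epsilon^2)d/8$.
\begin{enumerate}
\item If $1\le T\le\sqrt d\,\min\bigl\{\epsilon,\tfrac1{16}\sqrt{(1-\epsilon^2)/n}\,\bigr\}$, then
\[
2n-2\log T-\log\frac{n}{1-\epsilon^2}-8\quad\le\quad\sQ_T(k,\epsilon)
\quad\le\quad2n-2\log T+5\enspace.
\]
\item If $T\ge4\sqrt d$, then
\[
\log\frac dk+\log(1-\epsilon^2)\quad\le\quad\sQ_T(k,\epsilon)
\quad\le\quad\log\frac dk+2\log\frac1\epsilon+5\enspace.
\]
\end{enumerate}
\end{theorem}

For pure states and constant error, the cost is therefore
$\max\{n,\,2n-2\log T\}\pm O(\log n)$ for every $T\ge1$. In the first regime the
bounds do not depend on $k$. So a sender with few queries gains almost nothing
from the ensemble having low max-information. For the largest admissible $k$, the
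cost falls from about $n$ to $O(1)$ while $T$ grows by a factor of only
$O(\sqrt n)$.

The first upper bound is not special to these ensembles. It comes from a protocol
that applies to any preparation circuit, and also leaves the purification of the
state with Alice.

\begin{theorem}\label{thm-protocol}
Let $U$ be a unitary on $m$ qubits with $U\ket{0^m}=\ket\varphi_{RC}$, where $C$
has $n$ qubits and marginal state $Q$. For each integer $r\in[1,2n]$ there is a
one-way protocol with $n$ EPR pairs, shared randomness, and $2n-r$ bits of
communication with the following properties. Alice uses $U$ and $U^*$ as black
boxes at most $4\cdot2^{r/2}$ times in total, along with
$2^{r/2}\,\mathrm{poly}(m)$ other gates. Bob uses $\mathrm{poly}(n)$ gates. The
joint state of $R$ and Bob's output has fidelity at least
$1-\tfrac52\,2^{r-n}\trace Q^2$ with $\ket\varphi$.
\end{theorem}

The lower bound survives, in a weaker form, if Alice is also handed a small
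amount of arbitrary side information. This could be copies of the state, or the
result of any computation on its description.

\begin{theorem}\label{thm-advice}
Consider a protocol of cost $c$ for the ensemble~\eqref{eq-ensemble}. Suppose
Alice makes $T$ queries, and also receives an $s$-qubit state that depends
arbitrarily on $(f,g)$. Then the mean fidelity is at most
\[
\frac65\sqrt{\frac kd}+12\sqrt\eta\enspace,\qquad\text{where}\qquad
\eta\;\coloneqq\;\frac{(s+1)(T+1)\sqrt{n\,(2^c+d)}}{d}\enspace.
\]
\end{theorem}

We deduce a statement about running time. In it, Alice holds the entire circuit
that prepares the state, and both parties may query the oracle.

\begin{theorem}\label{thm-rom}
Let $k(n)$ be a polynomial-time computable power of two, with $k(n)\le2^n/n^4$
for large $n$. Relative to a random oracle $\cO$ there are $n$-qubit states
$Q_w$ of rank at most $k(n)$, for $w\in\{0,1\}^{4n}$, each prepared from $w$ with
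$O(n)$ gates and two oracle calls. Let Alice's input $w$ be uniformly random.
With probability one over $\cO$, both of the following hold.
\begin{enumerate}
\item There is a protocol with running time $2^{n/2}\,\mathrm{poly}(n)$ and cost
$n-\log k+O(\log n)$ whose mean fidelity tends to $1$.
\item For every integer $a\ge1$, every uniform protocol with running time at most
$n^a$ and cost at most $2n-(4a+9)\log n$ has mean fidelity tending to $0$. This
remains true if Alice receives $n^a$ qubits of advice depending on $\cO$ and~$w$.
\end{enumerate}
\end{theorem}

With $k=1$, the theorem separates $n+O(\log n)$ bits from $2n-O(\log n)$ bits.
With $k=\Theta(2^n/n^4)$, it separates $O(\log n)$ bits from $2n-O(\log n)$ bits.
Since a qubit costs two units, an efficient sender needs $n-O(\log n)$ qubits if
she uses a quantum channel instead. No relativizing method can therefore make the
protocols in Refs.~\cite{BHL,HHL,JRS,KL} efficient for all states given by
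circuits. We prove no unrelativized lower bound on running time. For pure states,
such a bound would imply $\mathsf P\ne\mathsf{PP}$ (see
Section~\ref{sec-observations}).

The idea behind the lower bound is as follows. We keep $f$ in superposition, so
that its register records Alice's queries. Testing Bob's output against
$\ket{\psi_j}$ either adds an entry to this record or removes one. Additions
contribute little, and each removal can be charged to one of the $T$ queries. For
each query we obtain an auxiliary experiment. A new register $Y$ is set to
$D_gH\ket x$, where $x$ is the point being queried, and the rest of the protocol
has to make $Y$ maximally entangled with Bob's output. Alice can correlate $x$
perfectly with Bob's registers at no cost. However, Bob knows little about $g$,
and we show that $Y$ is therefore nearly independent of him. What remains to be
done is then as expensive as teleportation.

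The closest earlier results known to us restrict the sender in other ways.
Besides Ref.~\cite{LS}, Grosshans \emph{et al.}~\cite{GHM} found the optimal
success probability of teleportation without correction when Alice has several
copies of an unknown state. Lower bounds for state-preparation unitaries can
often be reduced to bounds for copies~\cite{WZ}, but that reduction does not
cover a sender who reads a classical description. Bostanci \emph{et
al.}~\cite{BEM} relate the complexity of blind compression to Uhlmann
transformations and to cryptography. Hardness of a particular transformation
would not suffice here, since the parties may choose the shared state and the
decoder so as to avoid it.

We borrow several techniques. The circuits in Eq.~\eqref{eq-ensemble} are those
of Forrelation~\cite{AA}. The record of queries is Zhandry's compressed
oracle~\cite{Zha}, and commutators with it were used by Don \emph{et
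al.}~\cite{DFMS}. Lemmas~\ref{lem-moments} and~\ref{lem-decoupling} are forms of
the non-commutative Khintchine inequality and its dual~\cite{LPP,Buc}. Our
treatment of advice adapts an idea of Liu~\cite{Liu}. The protocols combine
randomization by a subset of the Pauli operators~\cite{AS} with oblivious
amplitude amplification~\cite{BHMT,BCC}, in a manner close to the decoder of
Yoshida and Kitaev~\cite{YK}.

\subsection{Organization}

Section~\ref{sec-prelim} fixes notation and the model. We prove the upper bounds
in Section~\ref{sec-upper} and the lower bounds in Section~\ref{sec-lower}.
Section~\ref{sec-rom} derives the result for random oracles.
Section~\ref{sec-observations} contains two observations on the role of the
description, and Section~\ref{sec-conclusion} lists open problems.

\section{Preliminaries}\label{sec-prelim}

\subsection{Some basic notions}

All Hilbert spaces are finite-dimensional, and $\log$ has base two. We write
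$M^*$ for the adjoint of $M$, and $\xi_Y$ for the marginal of a vector or
operator $\xi$ on register $Y$. See Ref.~\cite{Wat} for standard facts.

The fidelity is $\rF(\sigma,Q)\coloneqq\trace\sqrt{\sqrt Q\,\sigma\sqrt Q}$. It is
concave in each argument and does not decrease under channels. If $Q$ has rank at
most $k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq-fidelity}
\rF(\sigma,Q)^2\quad\le\quad k\trace(\sigma Q)\enspace.
\end{equation}

Let $\ket\Phi\coloneqq d^{-1/2}\sum_y\ket y\ket y$ be the state of $n$ EPR pairs.
For a real vector $\ket u$ and an operator $\tau$,
\begin{equation}\label{eq-epr}
\bra\Phi_{YB}\,\ket u_Y\;=\;d^{-1/2}\bra u_B
\qquad\text{and}\qquad
\bra\Phi(\id\otimes\tau)\ket\Phi\;=\;\trace(\tau)/d\enspace.
\end{equation}
For $p\in\mathbb F_2^{2n}$, let $W_p$ be the corresponding $n$-qubit Pauli
operator, written as a real matrix.

The vectors $\ket{u_x}\coloneqq D_gH\ket x$ form a real orthonormal basis that
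depends on $g$. In this basis,
\begin{equation}\label{eq-psi}
\ket{\psi_j}\quad=\quad d^{-1/2}\sum_xf(j,x)\ket{u_x}\enspace.
\end{equation}
For uniformly random $f$, it follows that $\expct\,Q(f,g)=\id/d$ and
$\expct\trace Q(f,g)^2\le1/k+1/d\le2/k$.

\subsection{Protocols with queries}

Alice and Bob start in a shared state that is independent of the input. A
protocol is a finite sequence of steps, fixed in advance. Each step is a local
operation, a query, or a classical or quantum message of prescribed length in
either direction. Alice's local operations may depend on $g$. Bob has no input.
We write $Z$ for all the registers he holds at a given time, and $B$ for his
$n$-qubit output register.

Alice's query register has basis vectors $\ket{j,x}$ and one more vector
$\ket\bot$, which permits controlled queries. Let $\Pi_{jx}$ and $\Pi_\bot$ be the
projections onto these vectors. A query applies the unitary
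\[
\Pi_\bot+\sum_{j,x}f(j,x)\,\Pi_{jx}\enspace.
\]
Advice, when present, is placed in a separate register of Alice's at the start.

We purify all protocols. The shared state is then pure and local operations are
isometries. The sender of a classical message copies it in the standard basis
just before sending it.

\subsection{Causality}

We use the following operator form of the fact that only Alice's messages inform
Bob. It extends bounds of Nayak and Salzman~\cite{NS} and of Ref.~\cite{BNR}, and
has essentially the same proof.

\begin{lemma}\label{lem-causality}
Consider consecutive steps of a protocol, with total cost at most $c$. There is a
channel $\Lambda$ on Bob's registers, independent of Alice's operations, with the
following property. Let $Y$ be a register that is not acted upon. Suppose the
steps take a positive semidefinite operator $\xi$, on $Y$ and the registers of
both parties, to $\xi'$. Then
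\[
\xi'_{YZ}\quad\le\quad2^c\,(\mathrm{id}_Y\otimes\Lambda)(\xi_{YZ})\enspace.
\]
\end{lemma}

\begin{proof}
Alice's operations do not change the marginal on $YZ$. Bob's operations and
messages apply a channel to $Z$. Suppose he receives a register $M$, and let
$\pi_M$ be its maximally mixed state. If $M$ consists of $m$ classical bits, then
$\xi_{YZM}\le\xi_{YZ}\otimes\id_M=2^m\xi_{YZ}\otimes\pi_M$. If $M$ consists of $m$
qubits, then $\xi_{YZ}\otimes\pi_M$ is the average of the $4^m$ Pauli conjugates
of $\xi_{YZM}$, so $\xi_{YZM}\le4^m\xi_{YZ}\otimes\pi_M$. Channels preserve these
inequalities. So we may take $\Lambda$ to be Bob's evolution when each message
from Alice is replaced by a maximally mixed state.
\end{proof}

\section{Upper bounds}\label{sec-upper}

In teleportation, Alice's measurement outcome is uniform over
$\mathbb F_2^{2n}$. She can shorten her message by forcing the outcome into a
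subspace. We first show how to carry out such a post-selection without access to
Bob's register.

\subsection{Amplification}

\begin{lemma}\label{lem-amplify}
Let Alice and Bob share $\ket\Phi_{AB}$. Let $U$ be a unitary and $\Pi$ a
projection on Alice's registers $A'A$, and put
$V\coloneqq U(\ket0_{A'}\otimes\id_A)$. Suppose Alice knows
$\lambda\coloneqq\norm{(\Pi V\otimes\id)\ket\Phi}^2$, and $0<\lambda<1$. Let
\[
\ket\Omega\;\coloneqq\;\lambda^{-1/2}(\Pi V\otimes\id)\ket\Phi
\qquad\text{and}\qquad
v\;\coloneqq\;d\trace(\Omega_B^2)-1\enspace.
\]
With one extra qubit, Alice can turn $\ket\Phi$ into a state whose inner product
with $\ket0\ket\Omega$ is at least $1-\tfrac52v$. She uses $U$ and $U^*$ at most
$4/\sqrt\lambda$ times in total, and $O(1/\sqrt\lambda)$ controlled reflections
about $\Pi$ and $\ket0_{A'}$ and single-qubit gates.
\end{lemma}

\begin{proof}
Let $y_1^2,\dots,y_d^2$ be the eigenvalues of $d\,\Omega_B$, with $y_i\ge0$. The
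average of $y_i^2$ is $1$, and the average of $(y_i^2-1)^2$ is $v$. We have
$V^*\Pi V=\lambda d\,\Omega_B^{\mathsf T}$. Let $\ket{e_i}$ be orthonormal
eigenvectors of this operator, with eigenvalues $\lambda y_i^2$.

Let $\ell$ be the least integer $\ell\ge0$ for which
$\theta\coloneqq\pi/(4\ell+2)$ satisfies $\sin\theta\le\sqrt\lambda$. Then
$\ell\ge1$ and $2\ell+1\le\pi/(2\sqrt\lambda)+2\le4/\sqrt\lambda$. Alice prepares
the extra qubit with amplitude $\sin\theta/\sqrt\lambda$ on $\ket0$. Let $V'$ be
$V$ together with this preparation, and let $\Pi'\coloneqq\density0\otimes\Pi$.
She applies $V'$, followed by $\ell$ repetitions of
$(2V'V'^*-\id)(\id-2\Pi')$.

Define $\theta_i\in[0,\pi/2]$ by $\sin\theta_i=y_i\sin\theta$. The span of
$\Pi'V'\ket{e_i}$ and $(\id-\Pi')V'\ket{e_i}$ is invariant under both
reflections, and these spans are mutually orthogonal. On the $i$th one, each
repetition is a rotation by $2\theta_i$. The inner product of the final state with
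$\ket0\ket\Omega$ is therefore
\[
\frac1d\sum_iy_i\sin\bigl((2\ell+1)\theta_i\bigr)\enspace.
\]
Since $\theta\le\pi/6$,
\[
|y_i-1|\,\theta\quad\ge\quad|\sin\theta_i-\sin\theta|
\quad=\quad2\cos\frac{\theta_i+\theta}2\,\sin\frac{|\theta_i-\theta|}2
\quad\ge\quad\frac{\sqrt2}\pi\,|\theta_i-\theta|\enspace.
\]
As $(2\ell+1)\theta=\pi/2$, this gives
\[
1-\sin\bigl((2\ell+1)\theta_i\bigr)\quad\le\quad
\frac{\pi^2}8\Bigl(\frac{\theta_i-\theta}\theta\Bigr)^2
\quad\le\quad8(y_i-1)^2\enspace.
\]
The average of $1-y_i$ equals half the average of $(1-y_i)^2$, and so is at most
$v/2$. Also $y_i(y_i-1)^2\le(y_i^2-1)^2/4$. Hence the inner product is at least
$1-v/2-2v$.
\end{proof}

\subsection{Two protocols}

Let $L\subseteq\mathbb F_2^{2n}$ be a uniformly random subspace of dimension
$2n-r$, known to both parties. For a state $Q$, put
\[
\omega_L\quad\coloneqq\quad\frac1{|L|}\sum_{p\in L}W_p^*QW_p\enspace.
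\]
This average retains exactly those terms in the Pauli expansion of $Q$ that lie
in the symplectic complement $L^\perp$. Each non-zero $q$ belongs to $L^\perp$
with probability $(2^r-1)/(d^2-1)\le2^r/d^2$. Further,
$\sum_q|\trace(W_q^*Q)|^2=d\trace Q^2$. So
\begin{equation}\label{eq-variance}
\expct_L\bigl(d\trace\omega_L^2-1\bigr)\quad=\quad
\expct_L\sum_{q\in L^\perp\setminus\{0\}}|\trace(W_q^*Q)|^2
\quad\le\quad2^{r-n}\trace Q^2\enspace.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-protocol}]
Let $V$ append $\ket\varphi_{RC}$ to Alice's half $A$ of the EPR pairs. Let $\Pi$
project $CA$ onto the span of the Bell states
$\ket{\Phi_p}\coloneqq(W_p\otimes\id)\ket\Phi$ with $p\in L$. By the teleportation
identity,
\[
(\Pi V\otimes\id)\ket\Phi\quad=\quad
\frac1d\sum_{p\in L}\ket{\Phi_p}_{CA}\otimes(\id\otimes W_p^*)\ket\varphi_{RB}\enspace.
\]
Thus $\lambda=2^{-r}$ and $\Omega_B=\omega_L$. Alice applies
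Lemma~\ref{lem-amplify} and measures $CA$ in the Bell basis. If the outcome $p$ is
in $L$, she sends its $2n-r$ coordinates in a fixed basis of $L$. Otherwise she
sends those of $0$. Bob applies the corresponding Pauli operator.

On $\ket\Omega$, these last steps produce $\ket\varphi_{RB}$ exactly. The fidelity
bound now follows from Eq.~\eqref{eq-variance} and the monotonicity and concavity
of fidelity. Reflecting about $\Pi$ takes a Bell basis change and a test of linear
equations, which gives the gate count.
\end{proof}

For the ensemble~\eqref{eq-ensemble}, Alice can also undo the preparation of each
$\ket{\psi_j}$ separately. This gives a second protocol, in which the number of
queries does not grow with $r$.

\begin{proposition}\label{prop-second}
For each integer $r\in[1,2n]$ there is a one-way protocol for the
ensemble~\eqref{eq-ensemble} with cost $2n-r$ and mean fidelity at least
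$1-5\cdot2^r/(dk)$. It makes at most $4\sqrt d$ queries to each of $f$ and $g$,
and uses $\sqrt d\,\mathrm{poly}(n)$ other gates.
\end{proposition}

\begin{proof}
Let $U_j\coloneqq D_gHD_{f(j,\cdot)}H$. Let $V$ prepare a uniform superposition
over $(j,p)\in[k]\times L$ in new registers, and then apply $U_j^*W_p$ to $A$. Let
$\Pi$ project $A$ onto $\ket{0^n}$. All these matrices are real, so
\[
(\Pi V\otimes\id)\ket\Phi\quad=\quad\frac1{\sqrt{dk|L|}}
\sum_{j\in[k],\,p\in L}\ket{j,p}\ket{0^n}_A\otimes W_p^*\ket{\psi_j}_B\enspace.
\]
Here $\lambda=1/d$, and again $\Omega_B=\omega_L$. Alice applies
Lemma~\ref{lem-amplify}, measures $p$, and sends it. Bob applies $W_p$. On
$\ket\Omega$ this produces $Q(f,g)$. The claim follows from
Eq.~\eqref{eq-variance} and $\expct\trace Q^2\le2/k$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm-main}]
For part~1, use Theorem~\ref{thm-protocol} with $r=\lfloor2\log T\rfloor-4$. It
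makes at most $T$ queries, and its fidelity is at least $1-5T^2/(32d)$. For
part~2, use Proposition~\ref{prop-second} with
$r=\lfloor\log(\epsilon^2dk/10)\rfloor$. In both cases the mean fidelity is at
least $1-\epsilon^2/2\ge\sqrt{1-\epsilon^2}$, and $2n-r$ is at most the stated
bound. If $r\le0$, use ordinary teleportation, which takes one query and
$2n\le2n-r$ bits.
\end{proof}

\section{Lower bounds}\label{sec-lower}

\subsection{Preparation}\label{sec-preparation}

Let $I$ be a finite set. Associate a qubit with each $i\in I$, let $a_i$ be the
operator $\ket0\!\bra1$ on that qubit, and let $N\coloneqq\sum_ia_i^*a_i$. We
represent a vector-valued function $v$ on $\{\pm1\}^I$ by the vector
\[
2^{-|I|/2}\sum_{z\in\{\pm1\}^I}\Bigl(\bigotimes_{i\in I}
\frac{\ket0+z_i\ket1}{\sqrt2}\Bigr)\otimes v(z)\enspace.
\]
Its squared norm is $\expct_z\norm{v(z)}^2$. Multiplication by $z_i$ becomes the
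operator $a_i+a_i^*$. A polynomial of degree at most $P$ is represented by a
vector in the span of the eigenspaces of $N$ with eigenvalue at most $P$.

\begin{lemma}\label{lem-creation}
For any vectors $(v_i:i\in I)$,
\[
\Bigl\|\sum_ia_i^*v_i\Bigr\|^2\quad\le\quad\sum_i\langle v_i,(\id+N)v_i\rangle\enspace.
\]
\end{lemma}

\begin{proof}
The diagonal terms are $\norm{a_i^*v_i}^2\le\norm{v_i}^2$. For $i\ne l$ we have
$\langle a_i^*v_i,a_l^*v_l\rangle=\langle a_lv_i,a_iv_l\rangle$, which is at most
$\frac12(\norm{a_lv_i}^2+\norm{a_iv_l}^2)$ in magnitude. These terms sum to at most
$\sum_{i,l}\norm{a_lv_i}^2=\sum_i\langle v_i,Nv_i\rangle$.
\end{proof}

\begin{lemma}\label{lem-moments}
Let $(K_i:i\in I)$ be Hermitian operators with $\sum_iK_i^2\le\id$. For uniformly
random $z\in\{\pm1\}^I$ and every integer $p\ge0$,
\[
\expct_z\Bigl(\sum_iz_iK_i\Bigr)^{2p}\quad\le\quad4^p\,p!\;\id\enspace.
\]
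\end{lemma}

\begin{proof}
Multiplication by $\sum_iz_iK_i$ is represented by $C+C^*$, where
$C\coloneqq\sum_ia_i^*\otimes K_i$. The operator $C$ maps the eigenspace $N=l$ into
the eigenspace $N=l+1$. By Lemma~\ref{lem-creation}, it does so with norm at most
$\sqrt{l+1}$. So $C+C^*$ has norm at most $2\sqrt{l+1}$ on polynomials of degree
at most $l$. Applying it $p$ times to a constant unit vector $v$ gives
$\expct_z\norm{(\sum_iz_iK_i)^pv}^2\le4^pp!$.
\end{proof}

The next lemma is where we use Bob's ignorance of $g$. It says that a register
holding $\ket{u_x}$ is nearly independent of Bob, however $x$ is correlated with
him. Recall that $\ket{u_x}$ depends on $g$.

\begin{lemma}\label{lem-decoupling}
Let $\sigma$ be a state on $Z$, and let $m\ge0$. Let $\beta_{g,x}$ be operators
with $0\le\beta_{g,x}\le2^m\sigma$, and suppose that
\[
\xi\quad\coloneqq\quad\expct_g\sum_x\density{u_x}_Y\otimes\beta_{g,x}
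\]
has trace at most one. Then there are positive semidefinite operators $\omega$ on
$Z$ and $\Delta$ on $YZ$ such that
\[
\xi\;\le\;\id_Y\otimes\omega+\Delta\qquad\text{and}\qquad
\trace\omega+\trace\Delta\;\le\;\frac{6(n+m+2)}d\enspace.
\]
\end{lemma}

\begin{proof}
Minimizing $\trace\omega+\trace\Delta$ subject to these constraints is the dual of
the semidefinite program
\[
\max\;\{\,\trace(\xi\Gamma)\;:\;0\le\Gamma\le\id_{YZ},\ \trace_Y\Gamma\le\id_Z\,\}\enspace.
\]
This program is strictly feasible, so the two optima agree and the minimum is
attained. Fix a feasible $\Gamma$. It suffices to bound $\trace(\xi\Gamma)$.

For $y\in\{0,1\}^n$, put $S_y\coloneqq\Gamma^{1/2}(\ket y\otimes\id_Z)$. Then
$\sum_yS_y^*S_y=\trace_Y\Gamma\le\id$ and $\sum_yS_yS_y^*=\Gamma\le\id$. So
Lemma~\ref{lem-moments} applies to the block matrices
$K_y\coloneqq\bigl(\begin{smallmatrix}0&S_y^*\\S_y&0\end{smallmatrix}\bigr)$. Let
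$\Gamma_z\coloneqq(\sum_yz_yS_y)^*(\sum_yz_yS_y)$. The upper left block of the
inequality in that lemma reads $\expct_z\Gamma_z^p\le4^pp!\,\id$. Hence
\begin{equation}\label{eq-exp}
\expct_z\exp(\Gamma_z/8)\quad\le\quad2\,\id\enspace.
\end{equation}

We have $d\,\bra{u_x}\Gamma\ket{u_x}=\Gamma_{z(g,x)}$, where
$z(g,x)_y\coloneqq g(y)(-1)^{x\cdot y}$. For fixed $x$, the string $z(g,x)$ is
uniformly random. Define a random variable $e$ as follows. Choose $(g,x)$ with
probability $2^{-d}\trace\beta_{g,x}$, and measure the observable
$\Gamma_{z(g,x)}$ on the normalization of $\beta_{g,x}$. With the remaining
probability, set $e=0$. Then $\expct\,e=d\trace(\xi\Gamma)$. By
Eq.~\eqref{eq-exp},
\[
\expct\exp(e/8)\quad\le\quad
1+2^m\sum_x\trace\bigl(\sigma\,\expct_g\exp(\Gamma_{z(g,x)}/8)\bigr)
\quad\le\quad1+2^{m+1}d\enspace.
\]
The Jensen inequality now gives $\expct\,e\le8(n+m+2)\ln2\le6(n+m+2)$.
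\end{proof}

A register that is nearly independent of Bob in this sense is expensive to
entangle with his output.

\begin{lemma}\label{lem-split}
Let $\ket\xi$ be a vector on $Y$ and the registers of both parties. Suppose
$\xi_{YZ}\le\id_Y\otimes\omega+\Delta$, with $\omega,\Delta\ge0$. Let $U$ be the
isometry implemented by the remaining steps of a protocol. If these steps have
cost at most $c$ and do not act on $Y$, then
\[
\norm{\bra\Phi_{YB}\,U\ket\xi}\quad\le\quad
\sqrt{2^c\trace(\omega)/d}\;+\;\sqrt{\trace\Delta}\enspace.
\]
\end{lemma}

\begin{proof}
Put $E_1\coloneqq\id\otimes\omega$, $E_2\coloneqq\Delta$, and $E\coloneqq E_1+E_2$.
Let $\ket{\xi^i}\coloneqq E_iE^{-1}\ket\xi$, with the inverse taken on the support
of $E$. Then $\ket\xi=\ket{\xi^1}+\ket{\xi^2}$, and
$\xi^i_{YZ}\le E_iE^{-1}E_i\le E_i$. In particular
$\norm{\xi^2}^2\le\trace\Delta$. By Lemma~\ref{lem-causality}, the marginal of
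$U\ket{\xi^1}$ on $YB$ is at most $2^c\,\id\otimes\tau$ for some $\tau\ge0$ with
$\trace\tau=\trace\omega$. The claim follows from Eq.~\eqref{eq-epr} and the
triangle inequality.
\end{proof}

\subsection{The main bound}

We state the bound in a form general enough to handle advice later. For
Theorem~\ref{thm-main}, only the case of constant $\gamma$, with $P=b=0$, is
needed.

\begin{proposition}\label{prop-main}
Consider a protocol with cost $c$ and $T$ queries. Suppose an additional register
of Alice's starts in the unnormalized vector $\gamma(f,g)$. Assume that
$\expct\norm{\gamma(f,g)}^2=1$, that $\norm{\gamma(f,g)}^2\le2^b$ for all $f,g$,
and that for each $g$ the function $\gamma(\cdot,g)$ is a polynomial of degree at
most $P$ in the values of $f$. Let $\sigma(f,g)$ be Bob's unnormalized output, and
let $\nu\coloneqq k\,\expct\trace\bigl(\sigma(f,g)Q(f,g)\bigr)$. Then
\[
\sqrt\nu\quad\le\quad\sqrt{\frac{k+P+T}d}\;+\;2\sqrt{\frac{P\,2^{c/2}}d}
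\;+\;\frac Td\sqrt{6(n+c+b+2)(2^c+d)}\enspace.
\]
\end{proposition}

\begin{proof}
Represent the dependence on $f$ as in Section~\ref{sec-preparation}, in a register
$F$ with one qubit for each pair $(j,x)$. Keep $g$ in uniform superposition in a
register $G$. We count $F$ and $G$ among Alice's registers. Her local operations
are controlled by $G$, and so are the maps $\ket{u_x}$ and $\bra{u_x}$ below. Only
queries act on $F$. Each of them is the unitary
\[
O\quad\coloneqq\quad\Pi_\bot\otimes\id+\sum_{j,x}\Pi_{jx}\otimes(a_{jx}+a_{jx}^*)\enspace.
\]
Let $\ket{\Psi_0}$ be the initial state and $\ket\Psi=U_0\ket{\Psi_0}$ the final
state. For $t\in[T]$, let $\ket{\Psi_t}$ be the state just before the $t$th query,
and $U_t$ the evolution after that query. A query raises the degree by at most
one, so $\bra\Psi N\ket\Psi\le P+T$.

Let $R$ be a new register that holds $j$. By Eq.~\eqref{eq-psi}, $\sqrt\nu$ is the
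norm of $\ket{\zeta^+}+\ket{\zeta^-}$, where
\[
\ket{\zeta^+}\;\coloneqq\;\frac1{\sqrt d}\sum_{j,x}\ket j_R\,a_{jx}^*\bra{u_x}_B\ket\Psi
\quad\text{and}\quad
\ket{\zeta^-}\;\coloneqq\;\frac1{\sqrt d}\sum_{j,x}\ket j_R\,a_{jx}\bra{u_x}_B\ket\Psi\enspace.
\]

\paragraph{Adding an entry.}
For each $j$, apply Lemma~\ref{lem-creation} to the qubits $(j,x)$ and the vectors
$\bra{u_x}_B\ket\Psi$. The $\ket{u_x}$ form an orthonormal basis, so summing over
$j$ gives
\begin{equation}\label{eq-plus}
\norm{\zeta^+}^2\quad\le\quad\frac{k+\bra\Psi N\ket\Psi}d
\quad\le\quad\frac{k+P+T}d\enspace.
\end{equation}

\paragraph{Removing an entry.}
The operator $a_{jx}$ commutes with every step other than a query. For a query,
\[
a_{jx}O-Oa_{jx}\quad=\quad\Pi_{jx}\otimes J_{jx}\enspace,
\]
where $J_{jx}\coloneqq a_{jx}a_{jx}^*-a_{jx}^*a_{jx}$ is unitary. Moving $a_{jx}$ to
the start of the protocol, we get
\[
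a_{jx}\ket\Psi\quad=\quad U_0\,a_{jx}\ket{\Psi_0}
+\sum_{t=1}^TU_t\,(\Pi_{jx}\otimes J_{jx})\ket{\Psi_t}\enspace.
\]
Introduce an $n$-qubit register $Y$, and define
\begin{align*}
\ket{\xi_0}\quad&\coloneqq\quad\sum_{j,x}\ket j_R\ket{u_x}_Y\;a_{jx}\ket{\Psi_0}\enspace,\\
\ket{\xi_t}\quad&\coloneqq\quad\sum_{j,x}\ket j_R\ket{u_x}_Y\;
(\Pi_{jx}\otimes J_{jx})\ket{\Psi_t}\qquad\text{for }t\in[T]\enspace.
\end{align*}
The $\ket{u_x}$ are real, and every $U_t$ is diagonal on $G$. So
Eq.~\eqref{eq-epr} yields
\begin{equation}\label{eq-minus}
\ket{\zeta^-}\quad=\quad\sum_{t=0}^T\bra\Phi_{YB}\,U_t\ket{\xi_t}\enspace.
\end{equation}
We count $R$ among Alice's registers as well. Each $U_t$ is then the remainder of
a protocol of cost at most $c$, and it does not act on $Y$.

\paragraph{The terms with $t\ge1$.}
Write $\ket{\Psi_t}=2^{-d/2}\sum_g\ket g_G\ket{\Psi_t^g}$, so that
$\norm{\Psi_t^g}^2\le2^b$. In $\ket{\xi_t}$, Alice's registers contain both $g$ and
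the queried pair $(j,x)$. Tracing them out therefore gives
\[
(\xi_t)_{YZ}\quad=\quad\expct_g\sum_x\density{u_x}\otimes\beta_{g,x}\enspace,
\]
where $\beta_{g,x}$ is Bob's marginal of $\sum_j\Pi_{jx}\ket{\Psi_t^g}$. The
unitaries $J_{jx}$ have no effect on this marginal. The trace of $(\xi_t)_{YZ}$ is
at most one.

The operator $\beta_{g,x}$ is at most Bob's marginal of $\ket{\Psi_t^g}$. His
initial state is independent of $g$. So Lemma~\ref{lem-causality}, applied to the
steps before the $t$th query, gives $\beta_{g,x}\le2^{c+b}\sigma_t$ for a state
$\sigma_t$ independent of $g$ and $x$. Let $\omega,\Delta$ be given by
Lemma~\ref{lem-decoupling} with $m=c+b$. By Lemma~\ref{lem-split} and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq-query}
\norm{\bra\Phi U_t\ket{\xi_t}}^2\quad\le\quad
\Bigl(\frac{2^c}d+1\Bigr)(\trace\omega+\trace\Delta)
\quad\le\quad\frac{6(n+c+b+2)(2^c+d)}{d^2}\enspace.
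\end{equation}

\paragraph{The term with $t=0$.}
We have $\norm{\xi_0}^2=\bra{\Psi_0}N\ket{\Psi_0}\le P$, so we may assume $P>0$. No
message has been sent yet. Hence $(\xi_0)_{YZ}=\tau\otimes\sigma_0$, where
$\trace\tau\le P$ and $\sigma_0$ is Bob's initial state. Put
$\kappa\coloneqq P\,2^{-c/2}$. Let $\Theta$ be the projection onto the eigenvectors
of $\tau$ with eigenvalue greater than $\kappa$. Its rank is at most $P/\kappa$.

The vector $(\id-\Theta)\ket{\xi_0}$ has marginal at most
$\id\otimes\kappa\sigma_0$ on $YZ$. By Lemma~\ref{lem-split}, its contribution has
norm at most $\sqrt{2^c\kappa/d}$. Next, $\Theta$ commutes with $U_0$, and
$\norm{\Theta_Y\ket\Phi}^2\le P/(\kappa d)$. So the contribution of
$\Theta\ket{\xi_0}$ has norm at most $\sqrt{P^2/(\kappa d)}$. Together,
\begin{equation}\label{eq-zero}
\norm{\bra\Phi U_0\ket{\xi_0}}\quad\le\quad2\sqrt{P\,2^{c/2}/d}\enspace.
\end{equation}
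The proposition follows from Eqs.~\eqref{eq-plus}--\eqref{eq-zero} and the
triangle inequality.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm-main}]
Put $\phi\coloneqq\sqrt{1-\epsilon^2}$. By Eq.~\eqref{eq-fidelity}, a protocol with
average error at most $\epsilon$ has $\nu\ge\phi^2$.

For part~1, we may assume $c\le2n$, so that $n+c+2\le5n$. The hypotheses give
$\phi^2d\ge8k\ge8$, and hence $T\le\phi\sqrt d/16\le\phi^2d/8$. So
$\sqrt{(k+T)/d}\le\phi/2$. Proposition~\ref{prop-main} with $P=b=0$ now yields
\[
2^c+d\quad\ge\quad\frac{\phi^2d^2}{120\,nT^2}\enspace.
\]
By the hypothesis on $T$, the right side exceeds $2d$. Therefore
$2^c\ge\phi^2d^2/(240\,nT^2)$, which implies the stated bound.

For part~2, Lemma~\ref{lem-causality} gives $\sigma(f,g)\le2^c\sigma$ for a fixed
state $\sigma$. Since $\expct\,Q=\id/d$, we get $\phi^2\le\nu\le2^ck/d$.
\end{proof}

\subsection{The extension to senders with advice}

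Advice need not be a low-degree function of $f$. We replace the best advice by a
polynomial that is almost as good.

\begin{proof}[Proof of Theorem~\ref{thm-advice}]
We may assume $\eta<1$, which forces $c<2n$. Let $M=M(f,g)$ be the operator on the
advice register for which $\trace(M\alpha)=k\trace(\sigma Q)$ whenever advice
$\alpha$ leads to output $\sigma$. Then $0\le M\le k\,\id$, and the entries of $M$
have degree at most $2T+2$ in $f$. Put $\mu\coloneqq\expct\norm M$. By
Eq.~\eqref{eq-fidelity}, the mean fidelity is at most $\sqrt\mu$ for every choice
of advice. So we may also assume $\mu\ge k/d$.

Suppose $s\ge1$, and let $m_i\coloneqq2^{-s}\,\expct\trace M^i$. By the Jensen
inequality, $m_{2s}\ge2^{-s}\mu^{2s}$ and $m_{2s+1}\ge m_{2s}^{1+1/(2s)}$. Let
$\ket{\Phi'}$ be maximally entangled between the advice register and an idle
register of Alice's. Define
\[
\gamma(f,g)\quad\coloneqq\quad m_{2s}^{-1/2}\,\bigl(M(f,g)^s\otimes\id\bigr)\ket{\Phi'}\enspace.
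\]
Then $\expct\norm\gamma^2=1$, and
$\norm\gamma^2\le k^{2s}/m_{2s}\le2^sd^{2s}$. So Proposition~\ref{prop-main}
applies with $P=2s(T+1)$ and $b=s(2n+1)$. For this $\gamma$,
\[
\nu\quad=\quad m_{2s+1}/m_{2s}\quad\ge\quad m_{2s}^{1/(2s)}
\quad\ge\quad\mu/\sqrt2\enspace.
\]
If $s=0$, the proposition applies with the same formulas for $P$ and $b$, and
$\nu=\mu$.

We have $P+T\le2(s+1)(T+1)$ and $n+c+b+2\le5n(s+1)$. The three terms in the
proposition are thus at most $\sqrt{k/d}+\sqrt{2\eta}$, $2\sqrt{2\eta}$, and
$\sqrt{30}\,\eta$, respectively. Since $\eta<1$, we conclude that
\[
\sqrt\mu\quad\le\quad2^{1/4}\Bigl(\sqrt{k/d}+10\sqrt\eta\Bigr)\enspace,
\]
which implies the theorem.
\end{proof}

\section{Polynomial time relative to a random oracle}\label{sec-rom}

Let $\cO$ assign independent uniform signs to all binary strings. The parties
access it through controlled phase queries. For each $n$ and each
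$w\in\{0,1\}^{4n}$, reserve a separate part of $\cO$, with addresses formed from
$w$, for a pair of functions $(f_w,g_w)$. Put $Q_w\coloneqq Q(f_w,g_w)$.

A uniform protocol is a polynomial-time uniform family of oracle circuits for the
two parties, over a fixed finite gate set. Any shared entanglement or randomness is
prepared by Bob and sent to Alice at no cost. The new feature is that Bob can query
$(f_w,g_w)$ too. We show that he does not learn enough about $w$ to do so.

\begin{proof}[Proof of Theorem~\ref{thm-rom}]
For part~1, use the protocol behind part~2 of Theorem~\ref{thm-main}, that is,
Proposition~\ref{prop-second} with $r=\lfloor\log(dk/10n^2)\rfloor$. Implement the
rotation and the choice of $L$ with exponentially small error. The cost is
$n-\log k+O(\log n)$. Averaged over $\cO$ and $w$, one minus the fidelity is
$O(n^{-2})$. This is summable over $n$, so almost surely the mean fidelity tends
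to~$1$.

For part~2, fix $a$ and a protocol with cost $c\le2n-(4a+9)\log n$. Let $F_n(\cO)$
be its mean fidelity with the best advice. Sample an oracle $\cO_0$, a string $w$,
and a pair $(f,g)$ independently. Let $\cO$ be $\cO_0$ with the part reserved for
$w$ overwritten by $(f,g)$. Then $(\cO,w)$ has the distribution in the theorem. We
compare the real execution with a modified one, in which Bob queries $\cO_0$ while
Alice continues to use $\cO$ and the same advice.

For fixed $\cO_0$ and $w$, the modified execution is a protocol of the kind in
Theorem~\ref{thm-advice}, with $s,T\le n^a$. Its parameter $\eta$ is $O(n^{-4})$,
and $k/d\le n^{-4}$. So its mean fidelity is $O(n^{-2})$.

Let $q_t$ be the weight that Bob's $t$th query in the modified execution places on
the part reserved for $w$. Fix $\cO_0$. By Lemma~\ref{lem-causality}, his state
before that query is at most $2^c\sigma_t$, with $\sigma_t$ independent of
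$(w,f,g)$. Averaging over $w$ gives $\expct\,q_t\le2^{c-4n}\le d^{-2}$. By the
hybrid argument~\cite{BBBV}, the purified final states of the two executions are
at Euclidean distance at most $2\sum_t\sqrt{q_t}$. The mean of this quantity is at
most $2n^a/d$. By the Uhlmann theorem, the fidelities with $Q_w$ differ by at most
this distance.

Thus $\expct\,F_n(\cO)=O(n^{-2})$. So $\sum_nF_n(\cO)$ is almost surely finite, and
$F_n(\cO)\to0$. There are only countably many uniform protocols and integers $a$,
so almost surely this holds for all of them.
\end{proof}

\section{Some observations}\label{sec-observations}

\subsection{One layer of phases is not enough}

Suppose $k=1$ and Bob knows $g$. Alice applies $D_f$ to her half of $\ket\Phi$,
measures it in the Hadamard basis, and sends the $n$-bit outcome. After a phase
correction Bob holds $D_fH\ket{0^n}$, and he then applies $D_gH$ himself. This is
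the familiar protocol for equatorial states~\cite{Lo,BDS}, and it is exact with a
single query. So one layer of phases unknown to Bob costs $n$ bits. By
Theorem~\ref{thm-main}, a second such layer raises the cost to $2n-O(\log n)$ for
senders with polynomially many queries.

\subsection{Amplitudes versus circuits}

The lower bound depends on the form of the description. For a pure state, access
to its amplitudes in a random basis is enough to recover the factor of two. The
argument combines the protocol above with rejection sampling.

\begin{proposition}\label{prop-amplitudes}
Suppose Alice can compute the amplitudes of $C\ket\psi$ coherently, for any given
Clifford operator $C$. Then $\ket\psi$ can be prepared remotely with error
$\epsilon$ using $n+O(\log(2/\epsilon))$ bits and $\mathrm{poly}(1/\epsilon)$ such
computations. The remaining running time is $\mathrm{poly}(n,1/\epsilon)$.
\end{proposition}

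\begin{proof}
Let $K$ be the least power of two with $K\ge4/\epsilon^2$. The parties share a
random Clifford operator $C$ and $K^2$ copies of $\ket\Phi$. Let $v\coloneqq C\ket\psi$.
Obtain $v'$ from $v$ by setting to zero the coordinates with $|v_i|^2>K/d$, and put
$h\coloneqq\norm{v'}^2$. The Clifford group is a $2$-design, so
$\expct\sum_i|v_i|^4\le2/d$. Hence $\expct\,h\ge1-2/K$.

On each copy, Alice performs a two-outcome measurement in which success has Kraus
operator $\sqrt{d/K}\,\mathrm{diag}(v')$. Success has probability $h/K$, and leaves
the state $h^{-1/2}\sum_iv'_i\ket i\ket i$. She measures her half of a successful
copy in the Hadamard basis, and sends the outcome along with the index of the copy.
Bob corrects the phase and applies $C^*$. The squared fidelity is at least
$\expct\,h(1-\mathrm e^{-hK})\ge1-3/K$. This leaves room for exponentially small
errors in the gates.
\end{proof}

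The amplitudes of a circuit made of Clifford and $\pi/8$ gates can be computed
exactly in $\mathsf{FP}^{\#\mathsf P}$, as sums over paths. So if
$\mathsf P=\mathsf{PP}$, every pure state given by such a circuit can be prepared
remotely in polynomial time with $n+O(\log n)$ bits and vanishing error. An
unrelativized version of Theorem~\ref{thm-rom} for pure states would therefore
separate these classes.

\section{Conclusion}\label{sec-conclusion}

We have studied how the communication in remote state preparation depends on the
work done by the sender. For the ensembles~\eqref{eq-ensemble} and constant error,
the findings are as follows.
\begin{itemize}
\item With $T=o(\sqrt{2^n/n}\,)$ queries, the best saving over teleportation is
$2\log T$ bits, up to an additive $\log n+O(1)$. The information-theoretic cost is
reached, up to a constant, with $O(2^{n/2})$ queries.
\item Relative to a random oracle, uniform polynomial-time protocols save only
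$O(\log n)$ bits, even when the sender has polynomial-size quantum advice. This
includes an ensemble whose cost in exponential time is $O(\log n)$.
\end{itemize}

Several questions remain. We do not know whether the $\log n$ term in
Theorem~\ref{thm-main} can be removed. For mixed states, the theorem does not give
the cost for $T$ between the orders $\sqrt{d/n}$ and $\sqrt d$. We have not tried
to optimize the dependence on the length of the advice. Finally, it is open whether
a bound of $2n-o(n)$ bits for polynomial-time senders follows from a standard
cryptographic assumption, without an oracle.

\end{document}
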